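# A Variant of ESN-SARSA Competes with Norm-Bounded Recurrent Controllers in Every Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bound on the weights of a SARSA learner usually says nothing about the reward it collects. We show that for echo state networks (ESNs), after a small change of the inputs and the readout, such a bound implies good behaviour. We assume finitely many actions, bounded rewards and observations in the unit ball of $\mathbb R^d$. The environment is otherwise arbitrary and may be adversarial. With high probability, one untrained Gaussian reservoir of $n=d\,\mathrm{polylog}\,d$ neurons works in all such environments. After $O(\log n)$ steps, the agent's expected average reward is at most $\varepsilon$ below the average normalized discounted value that any norm-bounded recurrent controller would obtain by taking over. Such a controller is a contractive network of any width with a finite register. The constants are very large and depend on $\varepsilon$, the discount, the number of actions and the bounds on the controller. The same agent is near-optimal on average in $k$-order Markov decision processes and in finite POMDPs with observed rewards.

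## 1 Introduction

An agent that sees only part of its environment needs memory. In reinforcement learning (RL), this memory is commonly a recurrent network trained together with the value function. Echo state networks [2] offer a much simpler arrangement: the recurrent weights are drawn at random and frozen, and only a linear readout is learned.

Szita, Gyenes and Lőrincz [1] proposed training this readout by SARSA. They argued that the reservoir makes a $k$-order Markov decision process (MDP) Markovian, so that Gordon's theorem [3] keeps the weights in a bounded region. They noted that this leaves open how fast and how well the agent learns, and their experiments suggested that the method suits partially observable MDPs (POMDPs). Recent experiments find that frozen recurrent networks often match trained ones in RL [5].

In this paper, we prove a guarantee of this kind for a variant of their agent. The previous action, its probability and the reward are fed to the reservoir. The readout has one shared unit, and each action's own unit is divided by the probability of that action. Learning is linear SARSA with a constant rate. In every environment with finitely many actions and bounded rewards and observations, this agent competes with all norm-bounded recurrent controllers, however their weights were chosen. The comparison uses discounted values averaged along the agent's own trajectory. For fixed accuracy and bounds, the required number of neurons is nearly linear in the dimension of the observations.

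The value function of an arbitrary environment need not be representable by the reservoir, and the main proof does not try to represent it. The weights of SARSA are the accumulated correlations between its errors and its features. If the weights grow slowly, the errors are nearly uncorrelated with every signal that a readout can produce. We show that a random reservoir produces the importance sampling ratios of all competitors at once. Errors that are uncorrelated with these ratios leave no room for a competitor to do much better.

## 2 Related Work

Linear SARSA can chatter [4]. Its analyses give convergence to a point or to a region under Markov assumptions [3, 8, 9]. Hart et al. [6] approximate the value of a fixed policy by an ESN, for stationary ergodic inputs and the specially structured reservoirs of [7].

Guarantees for learning POMDPs from finite windows use filter stability [10, 11]. Dong, Van Roy and Zhou [12] allow general environments, but their bound contains the error of representing optimal values by the agent's state. Expert algorithms for reactive environments [13, 14] keep a record for each competitor. Agnostic RL [15] studies the sample complexity of competing with a policy class in episodic MDPs. We know of no earlier temporal difference method with function approximation that competes with a class of recurrent networks in arbitrary environments. Our criterion is the discounted regret of [16], taken against a given controller.

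Several ideas below come from other work. Lemma 1 is a worst-case estimate in the manner of Schapire and Warmuth [17]. The principle that slowly growing weights give unbiased errors underlies defensive forecasting [18] and gradient equilibrium [19]. Importance-weighted Bellman errors are used in off-policy evaluation [20, 21], where representing the ratios can replace representing the values [21]. Our action rule resembles regret matching [22, 23], and the shared unit resembles that of dueling networks [24].

Wide reservoirs were described by kernels in [25], and Lemma 6 uses Gaussian conditioning as in [26]. Lemma 8 combines the polynomial approximation of bounded networks [27] with the perceptron argument [28]. The information bounds in Lemma 9 and Corollary 12 adapt arguments from sequence prediction [29, 30].

## 3 Short Introduction to the Setting

There are $A\ge2$ actions. Observations $x_t$ lie in the unit ball of $\mathbb R^d$, and rewards $r_t$ lie in $[0,1]$. The history is $h_t=(x_0,a_0,r_1,x_1,\dots,r_t,x_t)$. An *environment* consists of a law for $x_0$ and an arbitrary probability kernel giving $(r_{t+1},x_{t+1})$ from $(h_t,a_t)$. It is never reset.

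Fix a discount $\gamma\in(0,1)$ and put $\beta=1-\gamma$. We normalize values to lie in $[0,1]$. If a competitor watches the agent and takes over at time $t$, its value is
$$V_t=\beta\,E\sum_{j\ge0}\gamma^jr_{t+j+1},$$
where the expectation is given $h_t$ and the competitor's internal state. The agent's regret is
$$\mathrm{Reg}_T=\frac1T\,E\sum_{t<T}(V_t-r_{t+1}).$$

Let $B\ge2$ be an integer, and let $e_i$ denote coordinate vectors. A *$B$-bounded recurrent controller* contains a network of any width,
$$\xi_t=\tanh\big(W\xi_{t-1}+U\,(1,x_t,e_{a_{t-1}},r_t)\big),\qquad \xi_{-1}=0,$$
with outputs $O\xi_t\in\mathbb R^B$. The spectral norms satisfy $\|W\|\le1-1/B$ and $\|U\|,\|O\|\le B$. The controller also has a register $\sigma_t\in\{1,\dots,B\}$, which need not ever forget. Starting from a fixed $\sigma_0$, it draws
$$\sigma_t\sim\Psi(\cdot\mid\sigma_{t-1},O\xi_t),\qquad\text{and, when in control,}\quad a_t\sim\Pi(\cdot\mid\sigma_t,O\xi_t).$$
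All these probabilities are $B$-Lipschitz functions of the outputs. We fix $a_{-1}$ arbitrarily and put $r_0=0$.

The agent's own memory is the reservoir
$$u_t=\tanh(Fu_{t-1}+Gz_t)\in\mathbb R^n,\qquad u_{-1}=0.$$
All entries of $F$ and $G$ are independent. Those of $G$ are $N(0,1)$, and those of $F$ are $N(0,g^2/n)$ for a fixed gain $g\in(0,1/2)$. Regret is computed with $F$ and $G$ held fixed, and the environment may depend on them.

## 4 Reinforcement Learning with ESNs

Fix $\mu\in(0,1/A)$. An action distribution is *soft* if it gives each action probability at least $\mu$. The agent draws $a_t$ from a soft distribution $p_t$, and we write $y_t=\mu/p_t(a_t)$ and $y_{-1}=0$. The reservoir input is
$$z_t=\tfrac13\,(1,\;x_t,\;e_{a_{t-1}},\;r_t,\;y_{t-1},\;*)\in\mathbb R^m,\qquad m=d+A+4,$$
where the last coordinate is the nonnegative number that makes $\|z_t\|=1$.

The output matrix $H$ has rows $H_0,H_1,\dots,H_A$, with outputs $o_i=H_iu_t/\sqrt{2n}$. The action values are
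$$Q_t(a)=o_0+\frac{\mu}{p_t(a)}\,o_a. \tag{1}$$
They depend on $p_t$, which is chosen as follows.

- If $o_a>0$ for some action, let $p_t(a)=\max(\mu,\lambda o_a)$, where $\lambda>0$ is the unique number that makes the sum 1.
- Otherwise, the first action with the largest $o_a$ gets probability $1-(A-1)\mu$, and the others get $\mu$.

In both cases, every action with $p_t(a)>\mu$ maximizes $o_a/p_t(a)$. The agent is therefore greedy for its own values, apart from exploration:
$$\sum_ap_t(a)Q_t(a)\ge\sum_a\pi(a)Q_t(a)\qquad\text{for every soft }\pi. \tag{2}$$

Write $H$ as a vector $\theta$. Then (1) is linear in $\theta$, with a feature vector $\phi_t(a)$ of norm at most 1. Put $\phi_t=\phi_t(a_t)$ and $\theta_{-1}=\theta_0=0$. The SARSA update is
$$
\begin{aligned}
Q_t(a)&=\theta_{t-1}\cdot\phi_t(a), & q_t&=Q_t(a_t),\\
\delta_t&=r_{t+1}+\gamma q_{t+1}-q_t, & \theta_{t+1}&=\theta_t+\alpha\delta_t\phi_t.
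\end{aligned} \tag{3}
$$
Here $\theta_{t-1}$ is the latest weight vector available when $a_t$ is chosen, and $q_t$ is stored at that moment. The learning rate is any constant $\alpha\in(0,\beta/36]$. Both $p_t$ and $Q_t$ are functions of $h_t$.

## 5 Theoretical Results

We start with a bound that plays the role of Gordon's theorem. This bound and Theorem 4 hold for any features of norm at most 1 and any soft policy satisfying (2) and (3).

**Lemma 1.** *Along every trajectory and for every $T$,*
$$\|\theta_T\|^2\le\frac{2\alpha T}\beta,\qquad\sum_{t<T}q_t^2\le\frac{4T}{\beta^2},\qquad\sum_{t<T}\delta_t^2\le\frac{36T}{\beta^2}.$$

*Proof.* Put $\delta_{-1}=0$. Then $|\theta_t\cdot\phi_t-q_t|\le\alpha|\delta_{t-1}|$. Expanding $\|\theta_{t+1}\|^2$ and summing gives
$$\|\theta_T\|^2\le2\alpha\sum_{t<T}\delta_tq_t+3\alpha^2\sum_{t<T}\delta_t^2. \tag{4}$$
Let $\mathcal E=\sum_{t<T}q_t^2$. From $2|q_t|\le1/\beta+\beta q_t^2$ and $2q_tq_{t+1}\le q_t^2+q_{t+1}^2$ we get
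$$2\sum_{t<T}\delta_tq_t\le T/\beta-\beta\mathcal E+q_T^2.$$
Also $\sum_{t<T}\delta_t^2\le3(T+2\mathcal E+q_T^2)$. Since $9\alpha\le\beta/4$, (4) yields
$$\|\theta_T\|^2+\tfrac12\alpha\beta\mathcal E\le\tfrac54\alpha\,(T/\beta+q_T^2).$$
By induction, $q_T^2\le\|\theta_{T-1}\|^2\le2\alpha T/\beta\le T/18$. The right side is thus at most $2\alpha T/\beta$, and all three bounds follow. ∎

Suppose that $|f_t-\vartheta\cdot\phi_t|\le\eta$ on an interval $[t_1,t_2)\subseteq[0,2T)$, for a fixed vector with $\|\vartheta\|\le\Lambda$. The sum of $\delta_t\phi_t$ over this interval is $(\theta_{t_2}-\theta_{t_1})/\alpha$. Lemma 1 and the Cauchy–Schwarz inequality give
$$\Big|\sum_{t_1\le t<t_2}f_t\delta_t\Big|\le4\Lambda\sqrt{\frac T{\alpha\beta}}+\frac{12\eta T}\beta. \tag{5}$$
We apply this to importance sampling ratios. Fix integers $1\le J\le N$.

**Definition 2 (deviation).** *A deviation assigns to each starting time $s$ and history $h_s$ a soft, history-dependent policy $\pi_s$ for the next $J$ steps. Its value is $\tilde V_s=\beta E^{\pi_s}[\sum_{j<J}\gamma^jr_{s+j+1}\mid h_s]$. Its ratios are*
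$$\rho_{s,j}=\prod_{i=0}^{\min(j,J-1)}\frac{\pi_s(a_{s+i}\mid h_{s+i})}{p_{s+i}(a_{s+i})},\qquad0\le j<N.$$

**Definition 3 (readable deviation).** *A deviation is $(\Lambda,\eta)$-readable from time $t_0$ if there are fixed vectors $\vartheta,\vartheta_0,\dots,\vartheta_{N-1}$ of norm at most $\Lambda$ such that, for all histories, $s\ge t_0$ and $j<N$,*
$$|1-\vartheta\cdot\phi_s|\le\eta,\qquad|\rho_{s,j}-\vartheta_j\cdot\phi_{s+j}|\le\eta.$$

**Theorem 4.** *In every environment, a deviation that is $(\Lambda,\eta)$-readable from $t_0$ satisfies, for $T>\max(t_0,N)$,*
$$\frac1T\,E\sum_{s=t_0}^{T-1}(\tilde V_s-r_{s+1})\le\frac{24\eta}\beta+4\gamma^N\mu^{-J}+\frac{1+8\Lambda/\sqrt{\alpha\beta}}{\sqrt T}.$$

*Proof.* Fix $s$, and write $\rho_j=\rho_{s,j}$ and $\rho_{-1}=1$. Rearranging terms,
$$\sum_{j<N}\gamma^j\rho_j\delta_{s+j}=\sum_{j<N}\gamma^j\rho_jr_{s+j+1}+\sum_{j<J}\gamma^j(\rho_{j-1}-\rho_j)q_{s+j}-q_s+\gamma^N\rho_{N-1}q_{s+N}.$$
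The first sum on the right has mean at least $E\tilde V_s/\beta$, by importance sampling and because rewards are nonnegative. For the second sum, put $t=s+j$. Then (2) gives
$$E[(\rho_{j-1}-\rho_j)q_t\mid h_t]=\rho_{j-1}\sum_a\big(p_t(a)-\pi_s(a\mid h_t)\big)Q_t(a)\ge0.$$
Since $\rho_{N-1}\le\mu^{-J}$, it follows that
$$E\tilde V_s\le\beta Eq_s+\beta\sum_{j<N}\gamma^jE[\rho_{s,j}\delta_{s+j}]+\beta\gamma^N\mu^{-J}E|q_{s+N}|.$$

Sum over $t_0\le s<T$. By (5), applied for each $j$, the middle terms contribute at most the right side of (5). The last terms contribute at most $4\gamma^N\mu^{-J}T$, because Lemma 1 gives $\sum_{t<2T}|q_t|\le4T/\beta$. Finally,
$$\beta\sum_sq_s=\sum_sr_{s+1}-\sum_s\delta_s+\gamma(q_T-q_{t_0}).$$
Here (5) bounds $|\sum_s\delta_s|$, and $|q_T-q_{t_0}|\le\sqrt T$ by Lemma 1. ∎

We next determine which signals a random reservoir can produce.

**Definition 5 (input polynomial).** *A monomial of span $L$ and degree $D$ is a product of factors $w\cdot z_{t-j}$ with $\|w\|\le1$ and $0\le j<L$, having at most $D$ factors for each $j$. A polynomial of weight $\Omega$ is a linear combination of monomials whose coefficients have absolute sum at most $\Omega$.*

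For vectors in $\mathbb R^n$, write $\langle v,u\rangle=v\cdot u/n$ and $|v|=\|v\|/\sqrt n$. We use three standard facts [31], with an absolute constant $c_0>0$.

- An average of $n$ independent copies of a variable with subexponential norm at most $K$ misses its mean by more than $\eta\le K$ with probability at most $2e^{-c_0n\eta^2/K^2}$.
- A standard Gaussian $n\times m$ matrix has norm above $\sqrt n+\sqrt m+t$ with probability at most $2e^{-c_0t^2}$.
- For $\delta\le1$, any subset of the unit ball of $\mathbb R^p$ contains a $\delta$-net of at most $(3/\delta)^p$ points.

**Lemma 6.** *For every $D\ge1$ there is $c=c(D,g)\ge1$ such that, for $n\ge c$, the following holds with probability at least $1-1/n$. For every polynomial $f$ of degree $D$, span $1\le L\le\log n$ and weight $\Omega$, there is $v\in\mathbb R^n$ with*
$$|v|\le c^L\Omega,\qquad|\langle v,u_t\rangle-f_t|\le c^L\Omega\,(\log n)^c\sqrt{m/n}$$
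*for all $t\ge c\log n$ and all sequences of unit inputs with first coordinate $1/3$.*

*Proof.* Constants in this proof depend only on $D$ and $g$, and $n$ is large. Let $Z$ be standard normal. We use the identity $\frac d{d\nu}E\chi(\sqrt\nu Z)=\frac12E\chi''(\sqrt\nu Z)$. It shows that
$$\Phi(\nu)=E\tanh^2\big(\sqrt{1+g^2\nu}\,Z\big)$$
is $g^2$-Lipschitz, so $\Phi$ has a fixed point $\nu_*\in[0,1]$. Put
$$\kappa(y)=E\tanh'(y+g\sqrt{\nu_*}Z),\qquad\kappa_\ell=E[\mathrm{He}_\ell(Z)\kappa(Z)],$$
where $\mathrm{He}_\ell$ is the monic Hermite polynomial. The function $\kappa$ is positive and vanishes at infinity. Hence $\kappa_0>0$, and since $\kappa$ is not a polynomial, we can fix $\ell\ge D$ with $\kappa_\ell\ne0$. For unit vectors $w,z$ and a standard Gaussian $Y\in\mathbb R^m$,
$$E[\mathrm{He}_\ell(w\cdot Y)\,\kappa(z\cdot Y)]=\kappa_\ell\,(w\cdot z)^\ell. \tag{6}$$

Let $\psi$ be $\mathrm{He}_\ell$ clipped at $\pm(\log n)^\ell$. Clipping affects only arguments of size at least a constant times $\log n$, so $E|\psi(Z)-\mathrm{He}_\ell(Z)|\le1/n$. Set $\eta_n=(\log n)^{2\ell+2}\sqrt{m/n}$. We may assume $\eta_n\le1$, since otherwise $v=0$ works.

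*The readout.* Pad each monomial with factors $1=3e_1\cdot z$ until every lag has $\ell$ factors. Then apply the polarization identity
$$\prod_{i=1}^\ell b_i=\frac1{2^\ell\ell!}\sum_{s\in\{\pm1\}^\ell}\Big(\prod_is_i\Big)\Big(\sum_is_ib_i\Big)^\ell$$
at each lag. This multiplies the weight by at most $C^L$. It therefore suffices to treat $f_t=\prod_{j=1}^L(w_j\cdot z_{t-L+j})^\ell$ with unit vectors $w_j$. With $\odot$ the entrywise product, define
$$v_0=\frac{3Ge_1}{\kappa_0},\qquad v_j=\frac{\psi(Gw_j)\odot Fv_{j-1}}{g^2\kappa_\ell}.$$

Except with probability exponentially small in $n$, we have $\|F\|\le g+\frac12<1$ and $\|G\|\le2\sqrt n$. Choose $R=O(\log n)$ with $R\ge2\log n+1$ and $(g+\frac12)^R\le1/n$. On this event, restarting the reservoir from zero $R$ steps earlier changes its state by at most $1/n$ in the norm $|\cdot|$. So we study a run $u_0=0,u_1,\dots,u_R$ on inputs $z_1,\dots,z_R$.

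*One fixed run.* Fix the $w_j$ and $z_i$. Each vector in the list $v_0,\dots,v_{L-1},u_0,\dots,u_{R-1}$ is a function of $G$ and of the images under $F$ of earlier vectors. Orthonormalize the list in this order, measurably choosing a new direction whenever a vector is already in the span.

Each basis vector is then determined by $G$ and the images of the previous ones, and it is orthogonal to the previous ones. By rotation invariance, its image has conditional law $N(0,g^2I/n)$. Thus there is a standard Gaussian $n\times(L+R)$ matrix $\Gamma$, independent of $G$, such that $Fv=g\Gamma\tilde v$ for each listed vector $v$. Here $\tilde v$ is the coordinate vector of $v/\sqrt n$ in the basis, so $\tilde v\cdot\tilde u=\langle v,u\rangle$.

Let $(Y,Y')$ denote a row of $(G,\Gamma)$. For unit $w,z$ and $\|b\|,\|b'\|\le1$, put $\Xi=z\cdot Y+g\,b\cdot Y'$. Gaussian integration by parts gives the following means.

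| Function of the row | Mean |
|---|---|
| $\tanh^2\Xi$ | $\Phi(b\cdot b)$ |
| $Y_1\tanh\Xi$ | $(e_1\cdot z)\,E\tanh'\Xi$ |
| $\psi(w\cdot Y)(b'\cdot Y')\tanh\Xi$ | $g\,(b\cdot b')\,E[\psi(w\cdot Y)\tanh'\Xi]$ |
| $\psi(w\cdot Y)^2(b'\cdot Y')^2$ | at most $\ell!$ |

Each function has subexponential norm $O((\log n)^{2\ell})$. Its average over the rows is therefore within $\eta_n/2$ of its mean, except with probability $e^{-c'm\log^4n}$.

Except with probability $e^{-n}$, all rows have norm at most $n$. The averages and the means are then $n^4$-Lipschitz in $(w,z,b,b')$. An $n^{-5}$-net of these parameters has $e^{O(m\log^2n)}$ points. Hence, except with probability $e^{-c''m\log^4n}$, all four averages are within $\eta_n$ of their means for all parameters simultaneously. We may therefore substitute the random vectors $\tilde u_i$ and the normalized $\tilde v_j$.

The first line of the table gives $\big||u_i|^2-\Phi(|u_{i-1}|^2)\big|\le\eta_n$. Thus $\big||u_i|^2-\nu_*\big|\le3\eta_n$ for $i\ge\log n$. For such $i$ and $b=\tilde u_i$, the identity at the start of the proof lets us replace $E[\tanh'\Xi\mid Y]$ by $\kappa(z\cdot Y)$ in the table, with error $O(\eta_n)$.

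The fourth line and $|v_0|\le C$ give $|v_j|\le C^{j+1}$. The second line gives $\langle v_0,u_{R-L}\rangle=1+O(\eta_n)$. The third line and (6) give, for $i=R-L+j$,
$$\langle v_j,u_i\rangle=(w_j\cdot z_i)^\ell\,\langle v_{j-1},u_{i-1}\rangle+O(|v_{j-1}|\,\eta_n).$$
By induction, $\langle v_L,u_R\rangle$ is within $C^L\eta_n$ of the required product, after enlarging $C$.

*All runs.* Take a union bound over $L\le\log n$ and over $n^{-2}$-nets for all the $w_j$ and $z_i$. There are $e^{O(m\log^2n)}$ choices, so the total failure probability is below $1/n$. For general $w_j$, use the readout of the nearest net points. Moving every input by at most $n^{-2}$ changes $u_R$ by $O(n^{-2})$, by contraction. The target product changes by $O(Ln^{-2})$ under both replacements. These errors are absorbed in $C^L\eta_n$. ∎

We can now explain the readout (1). Let $P_s(j)$ be the product of a deviation's probabilities for $a_s,\dots,a_{s+j}$. Let $P_s(j,a)$ be the same product with the last action replaced by $a$. With $t=s+j$, define the *trace signals*
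$$f_t^{j,a}=\mu^{-j-1}y_s\cdots y_{t-1}P_s(j,a)\quad(j<J),$$
$$f_t^j=\mu^{-J}y_s\cdots y_{s+J-1}P_s(J-1)\quad(J\le j<N).$$
They are functions of $h_t$. The ratio $\rho_{s,j}$ equals $y_tf_t^{j,a_t}$ in the first case and $f_t^j$ in the second. The factor $y_t$ is not yet known to the reservoir, and (1) supplies it.

Suppose that the trace signals are within $\eta_0$ of polynomials of degree $D$, span $L\le\log n$ and weight $\Omega\ge1$. Place the vectors $\sqrt{2/n}\,v$ from Lemma 6 in the rows $H_a$ for the first case, and in $H_0$ for the second case and for the constant 1. After time $c\log n$, the deviation is then readable with
$$\Lambda=\sqrt{2A}\,c^L\Omega,\qquad\eta=\eta_0+c^L\Omega(\log n)^c\sqrt{m/n}. \tag{7}$$

**Definition 7 (tame family).** *A family of signals, possibly with different dimensions $d$, is tame if for each $\eta>0$ there is $D$ with the following property. Every member is within $\eta$, for all histories and all $t\ge D$, of a polynomial whose span, degree and weight are at most $D$.*

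The input coordinates are tame. Tameness is preserved by bounded delays, bounded scalar multiples, and sums and products of boundedly many members. It is also preserved by uniformly bounded and uniformly Lipschitz functions of boundedly many members. Indeed, on a fixed cube such functions are uniformly approximated by their Bernstein polynomials, whose degree and coefficients are bounded in terms of the accuracy.

**Lemma 8.** *For fixed $B$, the signals $w\cdot\xi_t$, over all $B$-bounded controllers and all $\|w\|\le1$, form a tame family.*

*Proof.* Fix $\eta\in(0,1)$. Since $\|\tanh v\|\le\|v\|$, all states and arguments of $\tanh$ in the controller have norm at most $2B^2$. Choose $L$ with $2B^2(1-1/B)^L\le\eta$. Restarting the network from zero $L$ steps earlier changes $\xi_t$ by at most $\eta$.

Apply the Weierstrass theorem to $\tanh(y)/y$ to get a polynomial $\chi$ with
$$|\chi(y)-\tanh y|\le\frac{\eta\,|y|}{B(2B^2+1)}\qquad\text{for }|y|\le2B^2+1.$$
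Replace $\tanh$ by $\chi$ in the restarted run. While the error is at most 1, each step multiplies it by at most $1-1/B$ and adds at most $\eta/B$. The resulting state $\xi_t'$ therefore satisfies $\|\xi_t'-\xi_t\|\le2\eta$.

Let $X=(z_t,\dots,z_{t-L+1})/\sqrt L$, a unit vector. We claim that $\xi'_t=MX^{\otimes D}$, where $D$ and the spectral norm of $M$ are bounded in terms of $B$ and $\eta$. The controller's inputs have this form, and each operation of the run preserves it:

- Multiplication by $W$ or $U$ increases the norm by a factor of at most $B$.
- Degrees can be raised, and sums then formed, using $1=3\sqrt L\,e_1\cdot X$.
- The entrywise product of two vectors is a coordinate projection of their tensor product, and that projection has norm 1 at every width.

Since $\chi(0)=0$, no other operation is needed. Thus $w\cdot\xi_t'=b\cdot X^{\otimes D}$ with $\|b\|\le\|M\|$.

Now start with $b'=0$. Whenever some possible $X$ has $|(b-b')\cdot X^{\otimes D}|>\eta$, add $\pm\eta X^{\otimes D}$ to $b'$, with the sign of the discrepancy. Each step lowers $\|b-b'\|^2$ by at least $\eta^2$, so there are at most $\|M\|^2/\eta^2$ steps. At the end, $w\cdot\xi_t$ is within $3\eta$ of $\sum_i\pm\eta(X_i\cdot X)^D$. Each $(X_i\cdot X)^D$ has span $L$, degree $D$ and weight 1. ∎

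It remains to deal with the register. Given $\varepsilon\in(0,1)$, set $\mu=\varepsilon\beta/(8A)$ and choose $J\le N$ with
$$\gamma^J\le\varepsilon/8,\qquad4\gamma^N\mu^{-J}\le\varepsilon/8.$$
*Soften* a competitor by replacing its action, at each step, by a uniform one with probability $A\mu$. Let $V_s'$ be the normalized $J$-step value of the softened competitor. By coupling, softening costs at most $\beta\sum_j\gamma^j(j+1)A\mu=\varepsilon/8$. Hence $V_s\le V_s'+\varepsilon/4$.

We say that a deviation *matches* the competitor with delay $k$ if
$$\frac1T\sum_{s=k}^{T+k-1}E(V_s'-\tilde V_s)\le\varepsilon/8.$$
Suppose that it is also $(\Lambda,\eta)$-readable from some $t_0\ge k$. Values lie in $[0,1]$, so changing the ranges of summation costs at most $2t_0/T$. For $T>\max(t_0,N)$, Theorem 4 then gives
$$\mathrm{Reg}_T\le\frac\varepsilon2+\frac{24\eta}\beta+\frac{2t_0}T+\frac{1+8\Lambda/\sqrt{\alpha\beta}}{\sqrt T}. \tag{8}$$

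We will use Pinsker's inequality: the means of a $[0,1]$-valued variable under two laws with relative entropy $I$ differ by at most $\sqrt{I/2}$.

**Lemma 9.** *Let $K=\lceil128\,\varepsilon^{-2}\mu^{-2J}\log B\rceil$. For every reservoir, environment, $B$-bounded controller and $T$, some deviation matches the controller with delay $k\le KJ$. The trace signals of all these deviations form one tame family.*

*Proof.* We attach finite random symbols to the trajectory. They are used only in the proof. Given the whole trajectory, draw the following independently:

- a map $M_t$ of the register, with independent values $M_t(\sigma)\sim\Psi(\cdot\mid\sigma,O\xi_t)$;
- a table $\hat a_t$, with independent values $\hat a_t(\sigma)$ drawn from the softened $\Pi(\cdot\mid\sigma,O\xi_t)$;
- bits $\hat y_t$ and $\hat r_t$ with means $y_t$ and $r_t$.

Realize the register as $\sigma_t=M_t(\sigma_{t-1})$, and put
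$$\zeta_t=(\hat a_{t-1},a_{t-1},\hat y_{t-1},\hat r_t,M_t).$$
The alphabet of $\zeta_t$ depends only on $A$ and $B$. The conditional probability of each symbol is a function of $h_t$, and these functions are tame by Lemma 8.

For a register state $\sigma$ and a block $\bar\zeta=(\zeta_{s+1},\dots,\zeta_{s+J})$, put $\sigma_s'=\sigma$ and $\sigma'_i=M_i(\sigma'_{i-1})$. Define
$$\hat V(\sigma,\bar\zeta)=\beta\sum_{j<J}\gamma^j\hat r_{s+j+1}\prod_{i=s}^{s+j}\frac{\hat y_i\,\mathbf 1[\hat a_i(\sigma_i')=a_i]}\mu\ \in[0,\mu^{-J}].$$
Averaging over $\hat y_i$ turns $\hat y_i/\mu$ into $1/p_i(a_i)$. So, given $h_s$ and the symbols up to time $s$, the mean of $\hat V$ is the $J$-step value of the softened controller started with register $\sigma$.

Let $\tau$ be an independent uniform time in $\{0,\dots,T-1\}$. Cut the $KJ$ symbols after $\tau$ into blocks $\bar\zeta_0,\dots,\bar\zeta_{K-1}$. By the chain rule for mutual information,
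$$\sum_{i<K}I(\sigma_\tau;\bar\zeta_i\mid\bar\zeta_0,\dots,\bar\zeta_{i-1})\le\log B.$$
Fix an $i$ whose term is at most $(\log B)/K$. Put $k=iJ$ and $s=\tau+k$, and let $\omega$ be the last $k$ symbols at time $s$. Since $\sigma_s$ is a function of $(\sigma_\tau,\omega)$,
$$I(\sigma_s;\bar\zeta_i\mid\omega)\le(\log B)/K.$$

Let $\lambda(\cdot\mid\omega)$ be the conditional law of $\sigma_s$ given $\omega$, and draw $\hat\sigma$ from it afresh. The last mutual information is the relative entropy between the laws of $(\omega,\sigma_s,\bar\zeta_i)$ and $(\omega,\hat\sigma,\bar\zeta_i)$. Therefore
$$E\hat V(\sigma_s,\bar\zeta_i)-E\hat V(\hat\sigma,\bar\zeta_i)\le\mu^{-J}\sqrt{\frac{\log B}{2K}}\le\frac\varepsilon8. \tag{9}$$

At any time $s\ge k$, let the deviation run the softened controller from a register state drawn with probabilities
$$\sum_\omega\lambda(\sigma\mid\omega)\prod_{j=1}^k\Pr(\zeta_{s-k+j}=\omega_j\mid h_s).$$
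Given the visible history, its next action has a mixture of soft distributions, so this defines a soft policy. By (9), it matches the controller.

The starting probabilities are tame, since they are bounded sums of bounded products of tame signals, with coefficients in $[0,1]$. The product $P_s(j,a)$ is a sum over register paths. Each term multiplies a starting probability by transition and action probabilities, which are tame by Lemma 8. The $y_i$ are input coordinates up to a factor 3. Thus all trace signals are tame, with bounds depending only on $A,B,\gamma$ and $\varepsilon$. ∎

We can now prove the main result.

**Theorem 10.** *Fix $A,B\ge2$, $\gamma,\varepsilon\in(0,1)$, $g\in(0,1/2)$ and $\alpha\in(0,\beta/36]$, and let $\mu=\varepsilon\beta/(8A)$. There is a constant $C$, depending only on these parameters, with the following property. If*
$$n\ge C\,d\,(\log3d)^C,$$
*then, with probability at least $1-1/n$ over $F$ and $G$, the agent of Section 4 satisfies*
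$$\frac1T\,E\sum_{t<T}r_{t+1}\ \ge\ \frac1T\,E\sum_{t<T}V_t-\varepsilon$$
*simultaneously for all environments of Section 3, all $B$-bounded recurrent controllers and all $T\ge C\log n$.*

*Proof.* Apply Definition 7 to the family of Lemma 9 with accuracy $\eta_0=\varepsilon\beta/192$. This gives a number $D$ that depends only on the fixed parameters. Take the event of Lemma 6 for this $D$.

For large $C$, we have $D\le\log n$, and (7) with $L=\Omega=D$ gives $\eta\le\varepsilon\beta/96$ and a constant $\Lambda$. All the deviations are readable from $t_0=\lceil c\log n\rceil+D+KJ$. In (8), the second term is at most $\varepsilon/4$. The last two terms sum to at most $\varepsilon/4$ when $T\ge C\log n$. ∎

*Note:* The dependence on $d$ is optimal for this agent up to logarithmic factors. If $n<d$, then $G$ annihilates some unit observation $x$. The environment can show $\pm x$ at random and reward naming the sign. The agent earns at most $1/2$, while a one-neuron controller earns 1.

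Some change to the ordinary exploring greedy rule is also necessary. With two actions and deterministic tie-breaking, the environment can compute the greedy action from the history and reward only the other one. That agent earns $\mu$, while a coin earns $1/2$.

## 6 Test Cases

We now apply the results to the two kinds of task considered in [1]. Observations take values in $\{e_1,\dots,e_d\}$, and the parameters are as in Theorem 10. The competitor is an optimal policy with access to the full history, with value $V_t^*$. Constants may depend on $d$, but not on the order $k$ or the number $S$ of hidden states.

By expansion in indicators, any $[0,1]$-valued function of the last $L$ pairs $(a_{i-1},x_i)$ is a polynomial of span $L$, degree 2 and weight $(9Ad)^L$. Suppose that a deviation uses $h_s$ only through the last $k$ pairs, by a rule that does not depend on $s$. Its trace signals are then exactly polynomials of span $k+N$, degree 3 and weight at most $C_1^{k+1}$. By (7), it is readable from $t_0=\lceil c\log n\rceil+k$ with
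$$\Lambda\le C_2^{k+1},\qquad\eta\le C_2^{k+1}n^{-1/4}, \tag{10}$$
provided that $k+N\le\log n$.

In a $k$-order MDP, the law of $(r_{t+1},x_{t+1})$ for $t\ge k$ is a fixed function of $a_t$ and the last $k\ge1$ pairs.

**Corollary 11.** *There is $C$ such that, for $n\ge C^k$, the following holds with probability at least $1-1/n$. In every $k$-order MDP and for all $T\ge C^k\log n$,*
$$\mathrm{Reg}_T\le\varepsilon,\qquad\frac1T\,E\sum_{t<T}(\beta q_t-V_t^*)^2\le\frac{4\varepsilon+112\alpha}\beta.$$

*Proof.* Some optimal policy depends only on the last $k$ pairs. Its softened version is a matching deviation, so (8) and (10) give the first claim.

For the second claim, put $w_t=V_t^*/\beta$ and $\Delta_t=q_t-w_t$. Let
$$\chi_t=w_t-E[r_{t+1}+\gamma w_{t+1}\mid h_t,a_t].$$
The Bellman equation gives $0\le\chi_t\le1/\beta$, and the first claim gives $E\sum_{t<T}\chi_t\le\varepsilon T+1/\beta$.

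By (4) and Lemma 1, $\sum_{t<T}\delta_tq_t\ge-54\alpha T/\beta^2$. The signal $w_t$ is a polynomial in the last $k$ pairs. Apply Lemma 6 and (5) after time $t_0$, and the Cauchy–Schwarz inequality before it. For large $C$, this gives $|\sum_{t<T}\delta_tw_t|\le\varepsilon T$.

On the other hand, $\delta_t=(r_{t+1}+\gamma w_{t+1}-w_t)+\gamma\Delta_{t+1}-\Delta_t$. Hence
$$-\frac{54\alpha T}{\beta^2}-\varepsilon T\le E\sum_{t<T}\delta_t\Delta_t\le E\Big[\sum_{t<T}\big(\chi_t|\Delta_t|-\beta\Delta_t^2\big)+\tfrac12\Delta_T^2\Big].$$
Use $\chi_t|\Delta_t|\le\beta\Delta_t^2/2+\chi_t/(2\beta^2)$ and $\Delta_T^2/2\le2\alpha T/\beta+1/\beta^2$. For $T\ge3/(\varepsilon\beta)$, we obtain
$$\frac\beta2\,E\sum_{t<T}\Delta_t^2\le\frac{(56\alpha+2\varepsilon)T}{\beta^2},$$
which is the second claim. ∎

In a POMDP, a fixed kernel gives the next hidden state and observation from the current hidden state and action. We assume that the reward is a function of the observation. No mixing or observability condition is imposed.

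**Corollary 12.** *There is $C$ such that, for $S\ge2$ and $n\ge S^C$, the following holds with probability at least $1-1/n$. In every such POMDP with $S$ hidden states, $\mathrm{Reg}_T\le\varepsilon$ for all $T\ge S^C\log n$.*

*Proof.* Let $K=\lceil128\,\varepsilon^{-2}\mu^{-2J}\log S\rceil$, and take $\tau$ as in Lemma 9. Let $b_s$ be the posterior of the hidden state. Let $\hat b_s$ be the posterior computed by starting from the uniform distribution at time $\tau$.

Since $b_\tau\le S\hat b_\tau$, the log likelihood ratio of the next $KJ$ steps under these two starting laws is at most $\log S$. Split it into $K$ blocks. The conditional mean of the block starting at $s$ is the relative entropy between two laws of the next $J$ steps. In both, the agent acts as usual, and the hidden state is drawn from $b_s$ or from $\hat b_s$. Thus, for some fixed $k<KJ$ and $s=\tau+k$, this relative entropy has mean at most $(\log S)/K$.

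Under either law, the $J$-step value of any policy is the mean of its importance sampling estimate, which lies in $[0,\mu^{-J}]$. Let the deviation follow the best soft $J$-step policy for $\hat b_s$. Applying Pinsker's inequality to this policy and to the softened competitor, and then Jensen's inequality, gives
$$E(V_s'-\tilde V_s)\le2\mu^{-J}\sqrt{\frac{\log S}{2K}}\le\frac\varepsilon8.$$
The deviation therefore matches the competitor. It uses only the last $k=O(\log S)$ pairs, so (8) and (10) complete the proof. ∎

## 7 Conclusions

A bound on the weights of SARSA becomes a bound on its regret once the features can express importance sampling ratios. A random reservoir with the readout (1) expresses these ratios well enough to compete with all norm-bounded recurrent controllers, in every environment with finitely many actions and bounded rewards and observations. For $k$-order MDPs, this also bounds the learning time and the error of the learned values.

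The results concern dense Gaussian reservoirs and the modified agent. They do not establish optimality of the unmodified algorithm of [1]. The constants grow at least exponentially with the horizon $1/(1-\gamma)$, so they give no practical network sizes. Finally, the criterion averages along the agent's own trajectory. It does not compare the agent with a controller that avoided an irreversible mistake from the start, and it gives little weight to a rare decision, such as the turn at the end of a very long T-maze.
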